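\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Preconditioning in phase retrieval]{Preconditioning Intensity Measurements in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much the condition number of the intensity map
$\Psi_A(x)=(|a_j^*x|^2)_{1\le j\le m}$ on $\R^d$ or $\C^d$ can be lowered by applying a linear map $T$ to the data. Without $T$, a bounded $\ell_2$ condition number requires $m\gtrsim d^2$. For Gaussian sensing vectors we prove that this remains true for every $T$. Nevertheless, we construct $A$ and $T$ with condition number at most $\sqrt2+\delta$ and only $m=O_{\delta,\varepsilon}(d^{2\omega/3+\varepsilon})$ intensities, where $\omega$ is the exponent of matrix multiplication. In particular, $O_\delta(d^{1.581})$ intensities suffice, and subquadratically many rank-one measurements can have the restricted isometry property after preconditioning. The exact minimum of the $\ell_2$ condition number over all $A$ and $T$ is $\sqrt{2-2/d}$. Under the $\ell_1$ norm, the optimal constant in the complex case drops from $2$ to $4/3$ as $d\to\infty$, and it is approached by subtracting Gaussian intensities in pairs. In the real case the same preconditioner lowers $\pi/2$ to $4/\pi$, which is optimal up to a factor of $1.063$.
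\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase retrieval}
Let $\HH\in\{\R,\C\}$, $d\ge2$ and $A=(a_1,\dots,a_m)^*\in\HH^{m\times d}$. Phase retrieval is the problem of finding $x\in\HH^d$, up to a unimodular factor, from the intensities
\[
\Psi_A(x)=\bigl(|a_1^*x|^2,\dots,|a_m^*x|^2\bigr).
\]
We have $\Psi_A(x)=\cA(xx^*)$, where $\cA(X)=(a_j^*Xa_j)_{j\le m}$ is linear in the Hermitian matrix $X$. A generic $A$ determines every signal once $m\ge2d-1$ in the real case \cite{BCE}, or $m\ge4d-4$ in the complex case \cite{CEHV}.

\subsection{Stability and preconditioning}
Peng, Han and Huang \cite{PHH} quantify the stability of $\Psi_A$ by the ratio of its optimal Lipschitz constants. They use the metric
\[
\dist(x,y)=\|xx^*-yy^*\|_*
\]
on signals and the $\ell_p$ norm on data. For $p=1$ they show that this ratio is at least $\pi/2$ over $\R$ and $2$ over $\C$. For $p=2$ the bounds are $\sqrt3$ and $2$. Gaussian matrices approach these values. Their theorem for $p=1$ uses $O(d)$ measurements, whereas their theorem for $p=2$ uses $O(d^2)$.

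An injective linear map can always be turned into an isometry by a left preconditioner. We study the same operation for intensities. A \emph{preconditioner} is any matrix $T\in\R^{n\times m}$, with $n$ arbitrary. Set
\begin{gather*}
L=\inf\frac{\|T\Psi_A(x)-T\Psi_A(y)\|_p}{\dist(x,y)},\qquad
U=\sup\frac{\|T\Psi_A(x)-T\Psi_A(y)\|_p}{\dist(x,y)},\\
\beta^{\ell_p}_{T\Psi_A}=U/L,
\end{gather*}
where $\dist(x,y)\neq0$, and $\beta^{\ell_p}_{T\Psi_A}=\infty$ if $L=0$. The choice $T=I$ gives the condition number of \cite{PHH}. Since $T$ acts on recorded data, it costs no additional measurements. Our question is the following.

\medskip
\noindent\emph{How far can a preconditioner lower the universal constants, and can it remove the need for quadratically many intensities under the $\ell_2$ norm?}

\subsection{Our contributions}
Our main result is that it can remove this need. Let $\omega$ be the exponent of matrix multiplication. For all $\delta,\varepsilon>0$ we construct $A$ and $T$ with
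\begin{equation}\label{eq:main}
\beta^{\ell_2}_{T\Psi_A}\le\sqrt2+\delta
\qquad\text{and}\qquad
m\le C_{\delta,\varepsilon}\,d^{2\omega/3+\varepsilon}
\end{equation}
(Corollary \ref{cor:main}). This follows from a restricted isometry theorem for Hermitian matrices of any given rank (Theorem \ref{thm:rip}).

The construction sends $x$ linearly to two random matrices $G(x)$ and $H(x)$ of side $N\approx d^{2/3}$. Their product $G(x)H(x)$ turns out to be a nearly isometric image of $xx^*$. A fast matrix multiplication algorithm computes this product from about $N^\omega$ products of two linear forms in $x$, and each of these is a combination of at most four intensities. The multiplications of the algorithm thus become measurements, and its final additions become the preconditioner.

Both $A$ and $T$ have to be designed. We prove that $\beta^{\ell_2}_{T\Psi_A}\gtrsim d/\sqrt m$ for every $A$ if $T$ has nonnegative entries, and for every $T$ if $A$ is Gaussian (Theorem \ref{thm:barrier}). The constant in \eqref{eq:main} is asymptotically optimal, because
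\[
\min_{m,A,T}\beta^{\ell_2}_{T\Psi_A}=\sqrt{2-2/d}
\]
and nonlinear processing of the data does no better (Theorem \ref{thm:floor}).

For $p=1$ and $\HH=\C$ we prove that
\[
\frac43\Bigl(1-\frac1d\Bigr)\le\inf_{m,A,T}\beta^{\ell_1}_{T\Psi_A}\le\frac43 .
\]
Pairwise differences of $O(\delta^{-2}d)$ Gaussian intensities achieve $4/3+\delta$ (Theorems \ref{thm:l1low} and \ref{thm:l1up}). Over $\R$ they achieve $4/\pi+\delta$. There we obtain a matching lower bound only for a class of preconditioners, which includes all those that combine two intensities at a time. For arbitrary $T$ our asymptotic lower bound is $1.198\ldots$, compared with $4/\pi=1.273\ldots$.

\subsection{Comparison to previous work}
Universal lower bounds for condition numbers in phase retrieval were introduced by Xia, Xu and Xu \cite{XXX} for the magnitude map. Sun and Xu \cite{SX} extended the $\ell_1$ bounds of \cite{PHH} to positive semidefinite sensing matrices and low-rank signals. Their theorem implies that no entrywise nonnegative $T$ improves on $\pi/2$ or $2$. Preconditioners with both signs produce the indefinite measurements of generalized phase retrieval \cite{WX}, which that theorem does not cover. Table \ref{tab} compares the two settings.

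\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal condition numbers as $d\to\infty$, and the number of intensities for a bounded $\ell_2$ condition number. The constants for $T=I$ are from \cite{PHH}.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
 & $T=I$ & optimal $T$ (this paper)\\\hline
$\ell_2$, $\HH=\R$ & $\sqrt3$ & $\sqrt2$\\
$\ell_2$, $\HH=\C$ & $2$ & $\sqrt2$\\
$\ell_1$, $\HH=\R$ & $\pi/2$ & between $1.198$ and $4/\pi$\\
$\ell_1$, $\HH=\C$ & $2$ & $4/3$\\\hline
number of intensities & $\gtrsim d^2$ & $O(d^{2\omega/3+\varepsilon})$\\\hline
\end{tabular}
\end{table}

Cai and Zhang \cite[Lemma 2.1]{CZ} showed that Gaussian rank-one measurements need quadratically many samples to satisfy the restricted isometry property. The usual response has been to work with the $\ell_1$ norm instead \cite{CZ,CCG}. Theorem \ref{thm:barrier} shows that the Gaussian obstruction survives every preconditioner, and Theorem \ref{thm:rip} shows that it is not inherent in rank-one measurements. We know of no earlier subquadratic construction.

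Subtracting intensities in pairs is a device of Chen, Chi and Goldsmith \cite{CCG} and of Cai and Zhang \cite{CZ}. Our contribution there is the exact constant and the lower bounds. The exponent $2\omega/3$ also occurs in Strassen's bound on the asymptotic rank of a $d\times d\times d$ tensor \cite{S88}. That bound concerns tensor powers and involves no norms, but it suggested our use of matrices of side $d^{2/3}$.

\subsection{Notations}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $e_1,\dots,e_d$ for the standard basis. Real and imaginary parts of matrices are taken entrywise. Over $\R$, Hermitian means symmetric. Standard Gaussian vectors and matrices have independent $\mathcal N(0,1)$ entries over $\R$, and independent $\mathcal N(0,\frac12)+\mathrm i\,\mathcal N(0,\frac12)$ entries over $\C$. A prime on a random variable denotes an independent copy. The letters $c,c_0,C$ denote positive universal constants.

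\subsection{Organization}
Section \ref{sec:pre} collects elementary facts about $L$ and $U$. Sections \ref{sec:l2} and \ref{sec:l1} treat $p=2$ and $p=1$. Section \ref{sec:disc} describes what remains open. The appendix contains two inequalities for Gaussian quadratic forms.

\section{The Lipschitz constants of a preconditioned map}\label{sec:pre}

The $i$th entry of $T\Psi_A(x)$ is $x^*Q_ix$, where
\begin{equation}\label{eq:Q}
Q_i=\sum_{j=1}^mT_{ij}\,a_ja_j^* .
\end{equation}
Taking $y=0$ in the definition of $U$ gives
\begin{equation}\label{eq:U}
\|T\Psi_A(x)\|_p\le U\|x\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:sec}
The constants $L$ and $U$ are the minimum and maximum of $\|T\cA(X)\|_p$ over the matrices
\begin{equation}\label{eq:X}
X=t\,uu^*-(1-t)\,vv^*,\qquad 0\le t\le1,\quad u,v\text{ orthonormal}.
\end{equation}
These matrices satisfy $\|X\|_F^2=\frac12+\frac12(\tr X)^2\in[\frac12,1]$.
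\end{lemma}

\begin{proof}
The matrix $xx^*-yy^*$ has at most one positive and at most one negative eigenvalue. After division by its nuclear norm it therefore has the form \eqref{eq:X}. Conversely, \eqref{eq:X} arises from $x=\sqrt t\,u$ and $y=\sqrt{1-t}\,v$. Finally, $\|X\|_F^2=t^2+(1-t)^2$ and $\tr X=2t-1$.
\end{proof}

\begin{lemma}\label{lem:frob}
For $p=2$ one has $d(d-1)L^2\le\sum_i\|Q_i\|_F^2$.
\end{lemma}

\begin{proof}
For $k\ne l$, the matrix $(e_ke_l^*+e_le_k^*)/2$ has the form \eqref{eq:X}. Hence $L^2\le\sum_i|(Q_i)_{kl}|^2$. Sum over the ordered pairs $k\ne l$.
\end{proof}

\section{Preconditioning under the $\ell_2$ norm}\label{sec:l2}

We first determine the best condition number when $m$ is unrestricted.

\begin{theorem}\label{thm:floor}
Every map from $(\HH^d,\dist)$ to a Hilbert space has condition number at least $\sqrt{2-2/d}$. If the matrices $a_ja_j^*$ span the Hermitian matrices, then $\beta^{\ell_2}_{T\Psi_A}=\sqrt{2-2/d}$ for some $T$.
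\end{theorem}
\begin{proof}
See Section \ref{pf:floor}.
\end{proof}

The spanning condition requires $m\ge d(d+1)/2$. The next theorem shows that two natural attempts to use far fewer intensities must fail.

\begin{theorem}\label{thm:barrier}
\textup{(a)} For every $A\in\HH^{m\times d}$ and every $T$ with nonnegative entries,
\[
\beta^{\ell_2}_{T\Psi_A}\ge\sqrt{d(d-1)/m}.
\]
\textup{(b)} Let $A\in\HH^{m\times d}$ be standard Gaussian, with $d\le m\le c_0d^2$. With probability at least $1-Ce^{-c\sqrt m}$,
\[
\beta^{\ell_2}_{T\Psi_A}\ge\frac{d}{3\sqrt m}\qquad\text{simultaneously for all }T.
\]
\end{theorem}
\begin{proof}
See Section \ref{pf:barrier}.
\end{proof}

To state the main theorem, let $R(N)$ be the least $R$ for which there is an identity
\begin{equation}\label{eq:alg}
GH=\sum_{s=1}^Rf_s(G)\,h_s(H)\,W_s\qquad\text{for all }G,H\in\R^{N\times N},
\end{equation}
with real linear forms $f_s,h_s$ and matrices $W_s\in\R^{N\times N}$. Call $\tau$ \emph{admissible} if $R(N)=O(N^\tau)$. The exponent $\omega$ is the infimum of the admissible numbers. It is the same over $\R$ and $\C$ \cite[Chapter 15]{BCS}.

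\begin{theorem}\label{thm:rip}
Let $\tau$ be admissible, $1\le r\le d$ and $0<\delta<1$. There exist $A\in\HH^{m\times d}$ and a preconditioner $T$, with
\[
m\le C_\tau\,\delta^{-\tau}(rd^2)^{\tau/3},
\]
such that every Hermitian $X\in\HH^{d\times d}$ of rank at most $r$ satisfies
\begin{equation}\label{eq:rip}
(1-\delta)\|X\|_F^2\le\|T\cA(X)\|_2^2\le(1+\delta)\|X\|_F^2 .
\end{equation}
Here $C_\tau$ depends only on $\tau$.
\end{theorem}
\begin{proof}
See Section \ref{pf:rip}.
\end{proof}

\begin{corollary}\label{cor:main}
For admissible $\tau$ and $0<\delta<1$, there exist $A\in\HH^{m\times d}$ and $T$ with
\[
m\le C'_\tau\,\delta^{-\tau}d^{2\tau/3}
\qquad\text{and}\qquad
\beta^{\ell_2}_{T\Psi_A}\le\sqrt2+\delta .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:rip} with $r=2$ and with $\delta/3$ in place of $\delta$. Lemma \ref{lem:sec} gives $U^2\le1+\delta/3$ and $L^2\ge(1-\delta/3)/2$. Thus $U/L\le\sqrt2/(1-\delta/3)\le\sqrt2+\delta$.
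\end{proof}

\begin{remark}
Fix $\delta$. Strassen's algorithm \cite{S69}, with $\tau=\log_27$, already gives $m=O(d^{1.872})$. The bound $\omega<2.3714$ of \cite{ADV} gives $m=O(d^{1.581})$. The bound $\omega\le9/4$ announced in \cite{OAI} gives $m=O(d^{3/2+\varepsilon})$. Nothing else in this paper depends on that preprint.
\end{remark}

\begin{remark}
In Corollary \ref{cor:main}, $T$ can be taken square and invertible. Apply the corollary with $\delta/2$, and replace $T$ by $(T^\top T+\varepsilon I)^{1/2}$ for a small $\varepsilon>0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:floor}}\label{pf:floor}
The lower bound is the classical estimate for embedding a star in Hilbert space. Let $F$ have lower and upper Lipschitz constants $L$ and $U$, and put $z_k=F(e_k)-F(0)$. Since $\dist(e_k,0)=1$ and $\dist(e_k,e_l)=2$ for $k\ne l$,
\[
2d(d-1)L^2\le\sum_{k<l}\|z_k-z_l\|^2
=d\sum_k\|z_k\|^2-\Bigl\|\sum_kz_k\Bigr\|^2\le d^2U^2 .
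\]
Hence $U/L\ge\sqrt{2-2/d}$.

Under the spanning condition $\cA$ is injective. We can therefore choose $T$ so that $T\cA(X)$ lists the coordinates of $X-\frac{\tr X}dI$ in an orthonormal basis. For $X$ as in \eqref{eq:X},
\[
\|T\cA(X)\|_2^2=\frac12+\Bigl(\frac12-\frac1d\Bigr)(2t-1)^2 .
\]
Thus $L^2=1/2$ and $U^2=1-1/d$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}\label{pf:barrier}
Discard any zero rows of $A$. Let $\theta_j=a_j/\|a_j\|_2$, and let $t_j$ be the $j$th column of $T$.

(a) By \eqref{eq:Q} and \eqref{eq:U}, every $T$ satisfies
\begin{equation}\label{eq:cancel}
\sum_i\|Q_i\|_F^2=\sum_j\langle t_j,T\Psi_A(a_j)\rangle
\le U\sum_j\|t_j\|_2\|a_j\|_2^2 .
\end{equation}
If $T$ is nonnegative, then $T\Psi_A(\theta_j)\ge\|a_j\|_2^2\,t_j\ge0$ entrywise. Hence $\|t_j\|_2\|a_j\|_2^2\le U$. Lemma \ref{lem:frob} now gives $d(d-1)L^2\le mU^2$.

(b) Let $K=(|\theta_j^*\theta_k|^2)_{j,k}$ be the Gram matrix of the projections $\theta_j\theta_j^*$. This matrix also appears in ellipsoid fitting \cite{BMMP}. We claim that
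\begin{equation}\label{eq:gram}
K\succeq\tfrac14I
\end{equation}
with the stated probability. Given \eqref{eq:gram}, every $Q=\sum_jz_j\theta_j\theta_j^*$ with $z\in\R^m$ satisfies
\[
\|Q\|_F^2=z^\top Kz\le4\|Kz\|_2^2=4\sum_j(\theta_j^*Q\theta_j)^2 .
\]
Apply this to each $Q_i$. By Lemma \ref{lem:frob} and \eqref{eq:U},
\[
d(d-1)L^2\le4\sum_j\|T\Psi_A(\theta_j)\|_2^2\le4mU^2 .
\]
Since $d(d-1)\ge d^2/2$, the assertion follows.

To prove \eqref{eq:gram} we use the following case of \cite[Theorem 3.3]{ALPT}. Let $m\le\nu$, and let $Y_1,\dots,Y_m\in\R^\nu$ be independent centered vectors of length $\sqrt\nu$. Suppose that $\langle Y_j,y\rangle$ has subexponential ($\psi_1$) norm at most a universal constant for every unit vector $y$. Then, with probability at least $1-Ce^{-c\sqrt m}$, the Gram matrix $K_0$ of the vectors $Y_j/\sqrt\nu$ satisfies
\[
\|K_0-I\|\le C\sqrt{m/\nu}\,\log\bigl(e\sqrt{\nu/m}\bigr).
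\]
We apply this in the space of traceless Hermitian matrices, whose dimension $\nu$ lies between $d^2/2$ and $d^2$. Take
\[
Y_j=\Bigl(\frac{\nu}{1-1/d}\Bigr)^{1/2}\Bigl(\theta_j\theta_j^*-\frac Id\Bigr).
\]
These vectors are centered and have length $\sqrt\nu$. Let $B$ be traceless and Hermitian with $\|B\|_F=1$, and let $b_k$ be its eigenvalues. Then $a_j^*Ba_j$ has the law of $\sum_kb_k(|g_k|^2-1)$ with $g$ standard Gaussian. Its $\psi_1$ norm is bounded by Bernstein's inequality. Since
\[
d\,\theta_j^*B\theta_j=\E[a_j^*Ba_j\mid\theta_j],
\]
Jensen's inequality bounds the $\psi_1$ norm of $\langle Y_j,B\rangle$ as well. For $c_0$ small enough we obtain $K_0\succeq I/2$. Finally, $K=(1-\frac1d)K_0+\frac1d\mathbf1\mathbf1^\top$, which gives \eqref{eq:gram}. \qed

\subsection{Proof of Theorem \ref{thm:rip}}\label{pf:rip}
Let $G_1,\dots,G_d,H_1,\dots,H_d$ be independent real standard Gaussian $N\times N$ matrices. Define
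\[
G(u)=\sum_ku_kG_k,\qquad H(v)=\sum_lv_lH_l,\qquad
\cM(X)=N^{-3/2}\sum_{k,l}X_{kl}\,G_kH_l .
\]
Thus $\cM(uv^\top)=N^{-3/2}G(u)H(v)$.

\begin{lemma}\label{lem:prod}
Let $1\le r\le d$, $0<\delta<1$ and $N\ge700\,\delta^{-1}(rd^2)^{1/3}$. With probability at least $1-5e^{-2d}$, every $X\in\R^{d\times d}$ of rank at most $r$ satisfies
\[
\bigl|\,\|\cM(X)\|_F^2-\|X\|_F^2\,\bigr|\le\delta\|X\|_F^2 .
\]
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem \ref{thm:rip}]
Take $N=\lceil700\,\delta^{-1}(2rd^2)^{1/3}\rceil$. Fix $G_k,H_l$ for which Lemma \ref{lem:prod} holds with rank $\min(2r,d)$. Fix also an identity \eqref{eq:alg} with $R=R(N)$, and define vectors in $\R^d$ by
\[
b_s=(f_s(G_k))_{k\le d},\qquad c_s=(h_s(H_l))_{l\le d}.
\]
Applying \eqref{eq:alg} to each product $G_kH_l$ gives
\begin{equation}\label{eq:expand}
\cM(Y)=N^{-3/2}\sum_{s=1}^R(b_s^\top Yc_s)\,W_s\qquad\text{for all }Y\in\R^{d\times d}.
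\end{equation}
For Hermitian $X$ and real vectors $b,c$, polarization gives
\begin{align*}
4\,b^\top(\re X)c&=(b+c)^*X(b+c)-(b-c)^*X(b-c),\\
4\,b^\top(\im X)c&=(b-\mathrm ic)^*X(b-\mathrm ic)-(b+\mathrm ic)^*X(b+\mathrm ic).
\end{align*}
As sensing vectors take $b_s\pm c_s$ for $1\le s\le R$, together with $b_s\pm\mathrm ic_s$ if $\HH=\C$. Then
\[
m\le4R(N)\le C_\tau\delta^{-\tau}(rd^2)^{\tau/3}.
\]
By \eqref{eq:expand}, there is a real matrix $T$ such that $T\cA(X)$ lists the entries of $\cM(\re X)$ and $\cM(\im X)$. Hence
\[
\|T\cA(X)\|_2^2=\|\cM(\re X)\|_F^2+\|\cM(\im X)\|_F^2 .
\]
If $X$ has rank at most $r$, then $\re X$ and $\im X$ have rank at most $\min(2r,d)$. Since $\|X\|_F^2=\|\re X\|_F^2+\|\im X\|_F^2$, we obtain \eqref{eq:rip}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
Put $q(X,Y)=\langle\cM(X),\cM(Y)\rangle-\langle X,Y\rangle$.

\textbf{Step 1: uniform bounds on $G$.}
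The singular values of a real standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{V12}. We use this twice. First apply it, with $t=2\sqrt d$, to the $N^2\times d$ matrix of the map $u\mapsto G(u)$. Then apply it, with $t=3\sqrt d$, to $G(u)$ for each $u$ in a $\frac12$-net of the unit sphere of $\R^d$ of size at most $5^d$. The supremum of $\|G(u)\|$ over the sphere is at most twice its maximum over the net. Therefore, with probability at least $1-4e^{-2d}$, all unit vectors $u\in\R^d$ satisfy
\begin{equation}\label{eq:G}
\bigl|\,\|G(u)\|_F-N\bigr|\le3\sqrt d,\qquad
\|G(u)\|\le\Lambda:=6(\sqrt N+\sqrt d).
\end{equation}
From now on we fix such $G_1,\dots,G_d$, so that only the $H_l$ are random.

\textbf{Step 2: a fixed matrix.}
Let $X\in\R^{d\times d}$ have any rank and $\|X\|_F=1$. Write its singular value decomposition as $X=\sum_l\sigma_lu_lv_l^\top$. Then
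\[
N^{3/2}\cM(X)=\sum_l\sigma_lG(u_l)H(v_l)=BZ,
\]
where $B=(\sigma_1G(u_1),\dots,\sigma_dG(u_d))$ and $Z$ is the vertical stack of the matrices $H(v_l)$. The $v_l$ are orthonormal, so $Z$ is a standard Gaussian $dN\times N$ matrix. We have $BB^\top=\sum_l\sigma_l^2G(u_l)G(u_l)^\top$ and $\sum_l\sigma_l^2=1$. Hence \eqref{eq:G} gives
\[
\|B\|\le\Lambda,\qquad\bigl|\,\|B\|_F-N\bigr|\le3\sqrt d .
\]
The function $Z\mapsto\|BZ\|_F$ is $\Lambda$-Lipschitz and has second moment $N\|B\|_F^2$. Its variance is at most $\Lambda^2$ by the Gaussian Poincar\'e inequality, so its mean is within $\Lambda$ of $\sqrt N\|B\|_F$. By Gaussian concentration, it is within $8\sqrt{rd}\,\Lambda$ of its mean with probability at least $1-2e^{-32rd}$. On that event,
\[
\bigl|\,\|\cM(X)\|_F-1\bigr|
\le\frac{3\sqrt d}N+\frac{9\sqrt{rd}\,\Lambda}{N^{3/2}}
\le57\,\frac{\sqrt{rd}}N+54\Bigl(\frac{rd^2}{N^3}\Bigr)^{1/2}
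\le\frac\delta6 .
\]
The last step uses $\sqrt{rd}\le(rd^2)^{1/3}$, which holds because $r\le d$. By homogeneity, each fixed $X\in\R^{d\times d}$ satisfies
\begin{equation}\label{eq:fixed}
|q(X,X)|\le\tfrac\delta2\|X\|_F^2
\end{equation}
with probability at least $1-2e^{-32rd}$.

\textbf{Step 3: all matrices of rank at most $r$.}
Let $\Sigma$ be the set of real $d\times d$ matrices of rank at most $r$ and Frobenius norm $1$. By \cite[Lemma 3.1]{CP}, it contains a $\frac18$-net $\Sigma_0$ with $|\Sigma_0|\le72^{(2d+1)r}\le e^{13rd}$. With probability at least $1-4e^{-6rd}$, inequality \eqref{eq:fixed} holds for all the matrices $X_0\pm Y_0$ with $X_0,Y_0\in\Sigma_0$. Polarization then gives $|q(X_0,Y_0)|\le\delta/2$.

Let $\Delta=\sup_{X,Y\in\Sigma}|q(X,Y)|$. Given $X,Y\in\Sigma$, choose nearest points $X_0,Y_0\in\Sigma_0$ and write
\[
q(X,Y)=q(X_0,Y_0)+q(X-X_0,Y)+q(X_0,Y-Y_0).
\]
By the singular value decomposition, each of $X-X_0$ and $Y-Y_0$ is a sum of two matrices of rank at most $r$ and Frobenius norm at most $\frac18$. Thus $\Delta\le\delta/2+\Delta/2$, so $\Delta\le\delta$. The total failure probability is at most $4e^{-2d}+4e^{-6rd}\le5e^{-2d}$.
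\end{proof}

\section{Preconditioning under the $\ell_1$ norm}\label{sec:l1}

For $p=1$, linearly many intensities already give a bounded condition number, so the issue is the constant.

\begin{theorem}\label{thm:l1low}
For every $A\in\HH^{m\times d}$ and every $T$,
\[
\beta^{\ell_1}_{T\Psi_A}\ge\Bigl(1-\frac1d\Bigr)\cdot
\begin{cases}
4/3,&\HH=\C,\\
2\sqrt\pi\,\Gamma(\frac34)/\Gamma(\frac14)=1.198\ldots,&\HH=\R.
\end{cases}
\]
Suppose that $\HH=\R$ and that each $Q_i$ in \eqref{eq:Q} either has rank at most two or satisfies $\|Q_i\|_F^2\ge2\|Q_i\|^2$. Then $\beta^{\ell_1}_{T\Psi_A}\ge\frac4\pi(1-\frac1d)$.
\end{theorem}
\begin{proof}
See Section \ref{pf:l1low}.
\end{proof}

The additional hypothesis holds whenever each row of $T$ has at most two nonzero entries. This includes the difference matrix $D\in\R^{n\times2n}$, defined by $(Dz)_i=z_{2i-1}-z_{2i}$.

\begin{theorem}\label{thm:l1up}
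Let $0<\delta<1$ and $n\ge C\delta^{-2}d$, and let $A\in\HH^{2n\times d}$ be standard Gaussian. With probability at least $1-e^{-d}$,
\[
\beta^{\ell_1}_{D\Psi_A}\le
\begin{cases}
4/3+\delta,&\HH=\C,\\
4/\pi+\delta,&\HH=\R.
\end{cases}
\]
\end{theorem}
\begin{proof}
See Section \ref{pf:l1up}.
\end{proof}

\begin{remark}
Every finite family of Hermitian matrices has the form \eqref{eq:Q} for suitable $A$ and $T$. Hence $4/3$ is also the asymptotically optimal $\ell_1$ condition number among all complex quadratic measurements $x\mapsto(x^*Q_ix)_i$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:l1low}}\label{pf:l1low}
The bounds of \cite{PHH} come from restricting to a two-dimensional subspace. This gives nothing here. For $d=2$, Theorem \ref{thm:floor} provides an isometry into Euclidean space, which in turn embeds almost isometrically into $\ell_1$. We average over pairs of signals in the whole space instead.

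Let $g,g'\in\HH^d$ be independent standard Gaussian vectors, and let $\theta=g/\|g\|_2$. The matrix $2\theta\theta^*-I$ has operator norm $1$. Pairing it with $gg^*-g'g'^*$ gives
\[
\dist(g,g')\ge\|g\|_2^2+\|g'\|_2^2-2|\theta^*g'|^2,
\qquad\text{so}\qquad\E\dist(g,g')\ge2d-2 .
\]
Put $Z_i=g^*Q_ig$ and $Z_i'=g'^*Q_ig'$. Suppose that $\E|Z_i-Z_i'|\le\kappa\,\E|Z_i|$ for all $i$. Then, by \eqref{eq:U},
\[
(2d-2)L\le\sum_i\E|Z_i-Z_i'|\le\kappa\,\E\|T\Psi_A(g)\|_1\le\kappa\,dU .
\]
Thus $U/L\ge\frac2\kappa(1-\frac1d)$. Lemma \ref{lem:complex} allows $\kappa=3/2$ over $\C$. Lemma \ref{lem:real} supplies the two values of $\kappa$ needed over $\R$. \qed

\subsection{Proof of Theorem \ref{thm:l1up}}\label{pf:l1up}
Here $Q_i=a_{2i-1}a_{2i-1}^*-a_{2i}a_{2i}^*$. Let $\xi$ be a standard Gaussian scalar, and let $Y_1,Y_2$ be independent copies of the symmetric variable $|\xi|^2-|\xi'|^2$. For $X$ as in \eqref{eq:X},
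\[
\E|\tr(Q_iX)|=\E|tY_1+(1-t)Y_2|=:\mu(t).
\]
The function $\mu$ is convex and symmetric about $\frac12$. Hence $\mu(\frac12)\le\mu(t)\le\mu(1)$.

\textbf{Case 1: $\HH=\C$.} The variable $Y_1$ has density $\frac12e^{-|s|}$, and $Y_1+Y_2$ has density $\frac14(1+|s|)e^{-|s|}$. Thus $\mu(1)=1$ and $\mu(\frac12)=\frac34$.

\textbf{Case 2: $\HH=\R$.} The variable $Y_1$ has the law of $2\xi\xi'$, and $Y_1+Y_2$ has density $\frac14e^{-|s|/2}$. Thus $\mu(1)=\frac4\pi$ and $\mu(\frac12)=1$.

It remains to control
\[
S=\sup_{X=X^*,\ \|X\|_*\le1}\Bigl|\frac1n\sum_{i=1}^n|\tr(Q_iX)|-\E|\tr(Q_1X)|\Bigr| .
\]
Let $\varepsilon_i$ be independent random signs and $W=\sum_{j\le n}a_ja_j^*$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
(\E S^d)^{1/d}\le\frac4n\Bigl(\E\Bigl\|\sum_i\varepsilon_iQ_i\Bigr\|^d\Bigr)^{1/d}
\le\frac8n\bigl(\E\|W-nI\|^d\bigr)^{1/d}.
\]
The second inequality holds because $\sum_i\varepsilon_iQ_i$ has the law of $W-W'$. For every $s\ge0$,
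\[
\|W-nI\|\le C\bigl(\sqrt{n(d+s)}+d+s\bigr)
\]
with probability at least $1-2e^{-s}$. Over $\R$ this follows from the singular value bound in Step 1 of Lemma \ref{lem:prod}. Over $\C$ it follows from the real case in dimension $2d$. Integrating the tail gives $(\E S^d)^{1/d}\le C\sqrt{d/n}$. By Markov's inequality and the assumption on $n$, we have $S\le\delta/10$ with probability at least $1-e^{-d}$. On that event, Lemma \ref{lem:sec} gives
\[
\beta^{\ell_1}_{D\Psi_A}\le\frac{\mu(1)+\delta/10}{\mu(\frac12)-\delta/10}
\le\frac{\mu(1)}{\mu(\frac12)}+\delta ,
\]
as required. \qed

\section{Discussion}\label{sec:disc}

Preconditioning lowers all four universal constants of \cite{PHH}, and it makes an almost optimal $\ell_2$ condition number possible with subquadratically many intensities. We end with one limitation and two open problems.

\paragraph{\textit{The noise model.}}
A preconditioner changes the norm in which errors are measured. If $\hat x$ minimizes $\|T(\Psi_A(\cdot)-b)\|_p$ with $b=\Psi_A(x)+\eta$, then $\dist(\hat x,x)\le2\|T\eta\|_p/L$. We do not claim better stability in terms of $\|\eta\|_p$. In fact, for $p=2$, Lemma \ref{lem:frob} and \eqref{eq:cancel} show that
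\[
\max_j\|t_j\|_2\|a_j\|_2^2\ge\frac{d(d-1)}{m\,(\beta^{\ell_2}_{T\Psi_A})^2}\,U .
\]
Every well-conditioned design with $m=o(d^2)$ therefore relies on cancellation between large terms.

\paragraph{\textit{The optimal number of intensities.}}
We do not know whether the exponent $2\omega/3$ is optimal, and we have no superlinear lower bound valid for all $A$ and $T$. By Corollary \ref{cor:main}, a proof that a bounded $\ell_2$ condition number requires $d^{4/3+\varepsilon}$ intensities, for some $\varepsilon>0$, would imply $\omega>2$.

\paragraph{\textit{The real $\ell_1$ constant.}}
We conjecture that $4/\pi$ is asymptotically optimal among all preconditioners. This would follow if the constant $\pi/2$ in Lemma \ref{lem:real} held for every $Q$. The missing case is that of rank at least three with one dominant eigenvalue, that is, $\|Q\|_F^2<2\|Q\|^2$.

\appendix
\section{Technical lemmas}

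\begin{lemma}\label{lem:complex}
Let $Q\in\C^{d\times d}$ be Hermitian, let $g\in\C^d$ be standard Gaussian, and put $Z=g^*Qg$. Then $\E|Z-Z'|\le\frac32\E|Z|$.
\end{lemma}

\begin{proof}
Assume $Q\ne0$. Then $Z$ is a linear combination of independent exponential variables. By Pr\'ekopa's theorem \cite{P}, its density $f$ and its distribution function $F$ are log-concave. In particular, $F/f$ is nondecreasing on the interior of the support. Let $z_0$ be the median. Then
\[
\E|Z-Z'|=\int2F(1-F),\qquad\E|Z|\ge\E|Z-z_0|=\int\min(F,1-F).
\]
Put $w=(F/f)\circ F^{-1}$. Substituting $u=F(z)$ and using $\int_0^{1/2}(\frac12-2u)\,du=0$, we get
\[
\int_{-\infty}^{z_0}\Bigl(2F(1-F)-\frac32F\Bigr)dz
=\int_0^{1/2}\Bigl(\frac12-2u\Bigr)\bigl(w(u)-w(\tfrac14)\bigr)\,du\le0 .
\]
The same argument for $-Z$ handles $(z_0,\infty)$. Adding the two inequalities proves the lemma.
\end{proof}

The next proof uses the Fourier formula for the first absolute moment, as in Haagerup's work on the Khintchine inequality \cite{H}.

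\begin{lemma}\label{lem:real}
Let $Q\in\R^{d\times d}$ be symmetric, let $g\in\R^d$ be standard Gaussian, and put $Z=g^\top Qg$. Then
\[
\E|Z-Z'|\le\frac{\Gamma(\frac14)}{\sqrt\pi\,\Gamma(\frac34)}\,\E|Z| .
\]
If $\|Q\|_F^2\ge2\|Q\|^2$, or if $Q$ has rank at most two, then $\E|Z-Z'|\le\frac\pi2\E|Z|$.
\end{lemma}

\begin{proof}
Assume $Q\ne0$, and order its eigenvalues $\lambda_j$ by decreasing absolute value. Let $\phi$ be the characteristic function of $Z$. Then
\[
\rho(t):=|\phi(t)|=P(t^2)^{-1/4},\qquad P(s)=\prod_j(1+4\lambda_j^2s).
\]
From $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ we obtain
\begin{equation}\label{eq:four}
\E|Z|\ge\frac2\pi\int_0^\infty\frac{1-\rho}{t^2}\,dt,\qquad
\E|Z-Z'|=\frac2\pi\int_0^\infty\frac{1-\rho^2}{t^2}\,dt .
\end{equation}
For $a,b>0$, integration by parts gives
\[
\int_0^\infty\frac{1-(1+bt^2)^{-a}}{t^2}\,dt=\sqrt b\,J(a),\qquad
J(a)=\frac{\sqrt\pi\,\Gamma(a+\frac12)}{\Gamma(a)} .
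\]

Let $k\in\{1,2\}$ satisfy $\|Q\|_F^2\ge k\|Q\|^2$. We claim that $P^{1/k}$ is convex on $[0,\infty)$. Put $x_j=4\lambda_j^2/(1+4\lambda_j^2s)$. Then $\lambda_j^2/\lambda_1^2\le x_j/x_1\le1$, so
\[
\Bigl(\sum_jx_j\Bigr)^2\ge kx_1\sum_jx_j\ge k\sum_jx_j^2 .
\]
The claim follows because
\[
(P^{1/k})''=k^{-2}P^{1/k}\Bigl(\bigl(\textstyle\sum_jx_j\bigr)^2-k\sum_jx_j^2\Bigr).
\]
Consequently $(P(s)^{1/k}-1)/s$ is nondecreasing.

Choose $b>0$ so that $\rho_0(t)=(1+bt^2)^{-k/4}$ satisfies $\int_0^\infty(\rho-\rho_0)\,t^{-2}dt=0$. By the monotonicity just proved, there is $t_0>0$ with $\rho\ge\rho_0$ on $(0,t_0)$ and $\rho\le\rho_0$ on $(t_0,\infty)$. Since $\rho+\rho_0$ is decreasing,
\[
\int_0^\infty\frac{\rho^2-\rho_0^2}{t^2}\,dt
\ge\bigl(\rho(t_0)+\rho_0(t_0)\bigr)\int_0^\infty\frac{\rho-\rho_0}{t^2}\,dt=0 .
\]
Together with \eqref{eq:four}, this gives
\[
\E|Z-Z'|\le\frac{J(k/2)}{J(k/4)}\,\E|Z| .
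\]
We have $J(\frac12)=1$ and $J(1)=\frac\pi2$. The choice $k=1$ is always allowed and gives the first assertion. The choice $k=2$ gives the constant $\frac\pi2$.

Finally, let $Q$ have rank at most two. Put $\alpha=|\lambda_1+\lambda_2|/2$ and $\gamma=|\lambda_1-\lambda_2|/2$, and let $\varphi$ be a uniform angle. The variable $Z-Z'$ has the law of $2g^\top Qg'$. Polar coordinates and Jensen's inequality give
\[
\E|Z-Z'|=2\,\E\sqrt{\lambda_1^2\cos^2\varphi+\lambda_2^2\sin^2\varphi}
\le2\sqrt{\alpha^2+\gamma^2}.
\]
Polar coordinates also give $\E|Z|=2\,\E|\alpha+\gamma\cos\varphi|$. If $\alpha\ge\gamma$, then $\E|\alpha+\gamma\cos\varphi|=\alpha\ge\frac2\pi\sqrt{\alpha^2+\gamma^2}$. If $\alpha<\gamma$, then
\[
\E|\alpha+\gamma\cos\varphi|
=\frac{2\gamma}\pi\Bigl(1+\int_0^{\alpha/\gamma}\arcsin u\,du\Bigr)
\ge\frac{2\gamma}\pi\Bigl(1+\frac{\alpha^2}{2\gamma^2}\Bigr)
\ge\frac2\pi\sqrt{\alpha^2+\gamma^2}.
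\]
In both cases $\E|Z-Z'|\le\frac\pi2\E|Z|$.
\end{proof}

\end{document}
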